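\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,a4wide}

\def\R{\mathbb R}
\def\E{\mathcal E}
\def\I{\mathcal I}
\def\cL{\mathcal L}
\def\cT{\mathcal T}
\def\cH{\mathcal H}
\def\So{\mathcal S_0}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Int}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Franks' lemma for geodesic flows of Einstein metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Franks' lemma within the class of Einstein metrics, with fixed Einstein constant, defined near a compact domain $\Omega$ of dimension at least four with $\pi_1(\Omega,\partial\Omega)=0$. We determine the embedded geodesic arcs along which it holds with a linear estimate, and those for which it holds on every subarc. On the unit sphere it holds exactly for the embedded arcs longer than $\pi$. We also show that bumpy metrics are dense in this class.
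\end{abstract}

\maketitle

\section{Introduction}

Franks' lemma \cite{Fr} says that every small change of the derivative of a diffeomorphism along a periodic orbit is produced by a small change of the diffeomorphism. In its version for geodesic flows, one changes the metric in order to prescribe the linearized Poincar\'e map of a geodesic arc. This was done by Contreras and Paternain \cite{CP} on surfaces, and by Contreras \cite{Co} in higher dimension when the curvature matrix has simple spectrum at some point of the arc; see also Visscher \cite{Vi}. Following Rifford and Ruggiero \cite{RR}, Lazrag \cite{La} treats the entries of the curvature matrix as controls. Under Contreras' assumption he obtains a perturbation whose size is linear in the required change. Lazrag, Rifford and Ruggiero \cite{LRR} removed the assumption at the price of a square root.

One of these controls is the trace of the curvature matrix, which is the Ricci curvature. We ask what remains when it is taken away: \emph{does Franks' lemma hold within the class of Einstein metrics?} There are two difficulties. The control system may lose its controllability. Moreover, Einstein metrics are analytic and solve an equation, so a control can no longer be realized by a bump function.

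On a closed manifold the Einstein moduli space is finite-dimensional, so we work on domains. Let $M$ be a manifold of dimension $n=m+1\geq4$. Throughout, $\Omega\subset M$ is a compact connected domain with smooth nonempty boundary such that $\pi_1(\Omega,\partial\Omega)=0$. This means that $\partial\Omega$ is connected and $\pi_1(\partial\Omega)\to\pi_1(\Omega)$ is onto. An example is the complement of an arbitrarily small ball in a closed simply connected manifold. Fix $\lambda\in\R$ and set $\kappa=\lambda/m$. Let $\E(\Omega)$ be the set of metrics on $\Omega$ which extend to a solution of $\Ric(g)=\lambda g$ on a neighborhood of $\Omega$, with the $C^\infty(\Omega)$ topology.

Let $g\in\E(\Omega)$ and let $\gamma:[0,T]\to\Omega$ be a unit speed geodesic, with a parallel orthonormal frame of its normal bundle. The Jacobi equation reads $\ddot J+K(t)J=0$, where
$$
K(t)=\kappa I+W(t),\qquad \tr W(t)=0 .
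$$
Denote by $\E^k_r(g,\gamma)$ the set of $g'\in\E(\Omega)$ which have the same $1$-jet as $g$ at the points of $\gamma$ and satisfy $\|g'-g\|_{C^k(\Omega)}<r$. Such a metric keeps $\gamma$ as a geodesic, with the same parallel frame. Let $S(g')\in\Sp(m)$ be its linearized Poincar\'e map $(J,\dot J)(0)\mapsto(J,\dot J)(T)$. We say that Franks' lemma \emph{holds at order $\nu$} along $\gamma$ if for every $k\geq2$ there are $C,\bar r>0$ such that
\begin{equation}\label{franks}
B\bigl(S(g),Cr^\nu\bigr)\cap\Sp(m)\subset S\bigl(\E^k_r(g,\gamma)\bigr)\qquad\forall r\in(0,\bar r).
\end{equation}
The case $\nu=1$ is the linear Franks lemma. We say that it \emph{fails} along $\gamma$ if, for some $r>0$, the set $S(\E^2_r(g,\gamma))$ is not a neighborhood of $S(g)$.

The answer depends on the vector space $\I(\gamma)$ of pairs $(c,\omega)$, where $c$ is a function on $[0,T]$ and $\omega$ is a constant skew-symmetric $m\times m$ matrix, such that
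\begin{equation}\label{sym}
\dddot c+4\kappa\dot c=0,\qquad c\,\dot W+2\dot c\,W=[W,\omega].
\end{equation}
We call $\gamma$ \emph{exceptional} if $\I(\gamma)$ contains a pair with $c>0$. Equivalently,
$$
W(t)=c(t)^{-2}e^{-\theta(t)\omega}\,W_0\,e^{\theta(t)\omega},\qquad\dot\theta=1/c,
$$
for a positive solution $c$ of the first equation and constant matrices $W_0,\omega$.

\begin{theorem}\label{main}
Let $g\in\E(\Omega)$ and let $\gamma:[0,T]\to\Omega$ be an embedded geodesic arc.
\begin{enumerate}[(i)]
\item If $\I(\gamma)=\{0\}$, Franks' lemma holds at order $1$ along $\gamma$. Otherwise it holds at no order $\nu<2$.
\item If $\gamma$ is not exceptional, Franks' lemma holds at order $2$ along $\gamma$.
\item If $\gamma$ is exceptional, Franks' lemma fails along every sufficiently short subarc $\sigma$. Moreover, for small $r$, a metric of $\E^2_r(g,\sigma)$ with the same linearized Poincar\'e map as $g$ along $\sigma$ has the same curvature matrix along $\sigma$. If $K$ is constant and $K<(\pi/T)^2I$, this is true for $\sigma=\gamma$.
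\end{enumerate}
\end{theorem}

Since $W$ is analytic, $\gamma$ and its subarcs have the same space $\I$. By Lemma \ref{positive} below, Franks' lemma therefore holds along every subarc of $\gamma$ if and only if $\gamma$ is not exceptional.

Contreras' assumption gives $\I(\gamma)=\{0\}$ for a non-exceptional arc, but it is not sufficient by itself. Indeed, every geodesic of a locally symmetric space is exceptional, with $(c,\omega)=(1,0)$. In $S^2\times S^2$ the eigenvalues of $K$ are $0,\cos^2\vartheta,\sin^2\vartheta$, where $\vartheta$ is the angle with the first factor, and these are distinct for most $\vartheta$. The intermediate case occurs too. On a radial geodesic of the Riemannian Schwarzschild metric, rotations give $\I\neq\{0\}$. Here $|W|^{-1/2}$ grows like $t^{3/2}$, so it is not a polynomial and the geodesic is not exceptional.

The obstruction disappears after a small Einstein perturbation. Recall that a closed geodesic is nondegenerate if $1$ is not an eigenvalue of its linearized return map.

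\begin{theorem}\label{generic}
\begin{enumerate}[(i)]
\item There is an open dense set $\mathcal G\subset\E(\Omega)$ such that $\I(\gamma)=\{0\}$ for every $g\in\mathcal G$ and every geodesic arc $\gamma$ of $g$ in $\Omega$. For $g\in\mathcal G$ and each small $T>0$, inclusion \eqref{franks} holds with $\nu=1$ and the same constants for all arcs of length $T$ in $\Omega$.
\item The metrics for which all closed geodesics contained in $\Omega$, iterates included, are nondegenerate form a dense subset of $\E(\Omega)$.
\end{enumerate}
\end{theorem}

Part (ii) is an Einstein version of the bumpy metric theorem of Abraham and Anosov \cite{Ab,Ano}. It applies, for instance, to the round $S^n$ with a small ball removed. This example also shows that it is false for $n\leq3$, where Einstein metrics have constant curvature.

We do not decide every long exceptional arc. For the sphere, however, the threshold is exactly the length in Myers' theorem.

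\begin{proposition}\label{sphere}
Let $g\in\E(\Omega)$ have constant curvature $1$ and let $\gamma$ be an embedded geodesic arc of length $T$ in $\Omega$. Franks' lemma fails along $\gamma$ if $T\leq\pi$, and holds at order $2$ if $T>\pi$.
\end{proposition}

To our knowledge, neither Franks' lemma nor the bumpy metric theorem has been considered for Einstein metrics. Clarke \cite{Cl} proves generic properties of closed geodesics on analytic hypersurfaces, where bump functions are also unavailable but no equation is imposed. On the Einstein side, the closest result is Anderson's theorem \cite{And} that infinitesimal deformations are integrable when $\pi_1(\Omega,\partial\Omega)=0$; see also An and Huang \cite{AH}. We follow Anderson's scheme, and combine it with the duality method of Lax and Malgrange \cite{Lax,Ma} to show that Einstein deformations produce a dense set of trace-free controls. Linear and formal solutions of the Lorentzian Einstein equations along a curve are studied by Hintz \cite{Hi}. Equations of the form \eqref{sym} are known in relativity, where they describe symmetries of plane waves; see \cite{HS}.

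Section 2 studies the Jacobi equation with trace-free controls, and Section 3 constructs the Einstein deformations. Theorem \ref{main}, Theorem \ref{generic} and Proposition \ref{sphere} are proved in Sections 4, 5 and 6.

\section{Preliminaries in geometric control theory}

\subsection{The End-Point mapping}
Let $\So$ be the space of trace-free symmetric $m\times m$ matrices. Matrices carry the norm $|X|^2=\tr X^*X$. For $u\in L^2([0,T];\So)$, let $X_u$ solve
$$
\dot X_u=(A+B_u)X_u,\quad X_u(0)=I,\qquad
A=\begin{pmatrix}0&I\\-K&0\end{pmatrix},\quad
B_u=\begin{pmatrix}0&0\\-u&0\end{pmatrix}.
$$
We read the End-Point mapping in the exponential chart: for small $u$,
$$
E(u)=\log\bigl(X_0(T)^{-1}X_u(T)\bigr)\in\mathfrak{sp}(m).
$$

We extend $E$ by Goh's transformation (see \cite[Chapter 20]{AS}). With $v(t)=\int_0^tu$, one has
$$
X_u=\begin{pmatrix}I&0\\-v&I\end{pmatrix}\widetilde X,\qquad
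\frac{d}{dt}\widetilde X=\begin{pmatrix}-v&I\\-K-v^2&v\end{pmatrix}\widetilde X .
$$
The last coefficient matrix depends smoothly, in $L^1$, on $v\in L^2$. Hence $E$ extends smoothly to a neighborhood of $0$ in the Hilbert space $\cH$ obtained by completing $L^2([0,T];\So)$ for the norm
$$
\|u\|_\cH^2=\|v\|_{L^2}^2+|v(T)|^2 .
$$

Let $Z$ solve $\dot Z=[A,Z]+B_u$ with $Z(0)=0$. Write $Z=\left(\begin{smallmatrix}\alpha&z\\ \zeta&-\alpha^*\end{smallmatrix}\right)$, with $z$ and $\zeta$ symmetric. Then
\begin{equation}\label{Z}
\dot z=-\alpha-\alpha^*,\qquad\dot\alpha=\zeta+zK,\qquad\dot\zeta=-K\alpha-\alpha^*K-u .
\end{equation}
Since $X_0^{-1}ZX_0=\int_0^tX_0^{-1}B_uX_0$, the first two terms of the Magnus expansion give
\begin{equation}\label{magnus}
D_0E(u)=X_0(T)^{-1}Z(T)X_0(T),\qquad
D_0^2E(u,u)=\int_0^TX_0^{-1}[B_u,Z]X_0\,dt .
\end{equation}

\subsection{First order results}
We identify $\mathfrak{sp}(m)$ with its dual by the pairing $\tr(\Lambda Z)$.

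\begin{proposition}\label{coker}
The annihilator of the image of $D_0E$ is isomorphic to $\I(\gamma)$. If $\Lambda_0$ corresponds to $(c,\omega)$, then for $u\in L^2$,
\begin{equation}\label{hess}
q_{c,\omega}(u):=\tr\bigl(\Lambda_0D_0^2E(u,u)\bigr)=\int_0^T\tr(u\,R_{c,\omega}z)\,dt,
\end{equation}
where $R_{c,\omega}z=c\dot z-\dot cz+[\omega,z]$.
\end{proposition}

\begin{proof}
Put $\Lambda=X_0\Lambda_0X_0^{-1}$. Its blocks $z_\Lambda,\alpha_\Lambda,\zeta_\Lambda$ solve \eqref{Z} with $u=0$, and
$$
\tr(\Lambda_0D_0E(u))=\int_0^T\tr(\Lambda B_u)\,dt=-\int_0^T\tr(z_\Lambda u)\,dt.
$$
So $\Lambda_0$ annihilates the image if and only if $z_\Lambda=c(t)I$. The first two equations of \eqref{Z} then say that
$$
\alpha_\Lambda=-\tfrac12\dot cI+\omega,\qquad\zeta_\Lambda=-\tfrac12\ddot cI-cK+\dot\omega
$$
with $\omega$ skew-symmetric. As $\zeta_\Lambda$ is symmetric, $\omega$ is constant. The third equation becomes
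$$
\tfrac12\dddot c\,I+2\dot cK+c\dot K=[K,\omega],
$$
whose trace and trace-free parts are \eqref{sym}. Conversely, every solution of \eqref{sym} defines such a $\Lambda$. Finally
$$
[B_u,Z]=\begin{pmatrix}zu&0\\-u\alpha-\alpha^*u&-uz\end{pmatrix},
$$
so $\tr(\Lambda[B_u,Z])=2\tr(\alpha_\Lambda zu)+c\tr(u\dot z)$. With \eqref{magnus}, this gives \eqref{hess}.
\end{proof}

\begin{lemma}\label{positive}
If $\I(\gamma)$ contains a pair with $c\not\equiv0$, then $\gamma$ is exceptional.
\end{lemma}

\begin{proof}
If $W\equiv0$, then $(1,0)\in\I(\gamma)$. Otherwise, \eqref{sym} shows that $c^4|W|^2$ is constant. The constant is positive because the zeros of $c$ are isolated. So $c$ never vanishes, and we may change the sign of the pair.
\end{proof}

\subsection{Second order results}
Let $F$ be a smooth map from a neighborhood of $0$ in a Hilbert space $\mathcal V$ to a finite-dimensional space, with $F(0)=0$. Its \emph{Hessian} $Q$ is the restriction of $D_0^2F$ to $\ker D_0F$, with values in $\operatorname{coker}D_0F$. A \emph{regular zero} of $Q$ is a vector $u_*\in\ker D_0F$ such that $Q(u_*,u_*)=0$ and $Q(u_*,\cdot)$ is onto. The following facts are standard.

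\begin{lemma}\label{regular}
\begin{enumerate}[(a)]
\item If $D_0F$ has corank $d$ and $\ell\circ Q$ has negative index at least $d$ for every nonzero linear form $\ell$ on the cokernel, then $Q$ has a regular zero.
\item If $Q$ has a regular zero, there is $C>0$ such that $F(B(0,r))\supset B(0,Cr^2)$ for small $r$.
\item If $Q$ has a regular zero, every dense subspace $\mathcal V'$ contains a finite-dimensional subspace $\mathcal V''$ such that $D_0F(\mathcal V'')=D_0F(\mathcal V)$ and the Hessian of $F|_{\mathcal V''}$ has a regular zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is established in the proof of \cite[Theorem 20.3]{AS}.

For (b), consider $(w,y)\mapsto\epsilon^{-2}F(\epsilon w+\epsilon^2y)$ on $\ker D_0F\times\mathcal V$. It extends smoothly to $\epsilon=0$ by $\frac12D_0^2F(w,w)+D_0F(y)$. This limit vanishes at some point $(u_*,y_*)$ and is a submersion there, so the implicit function theorem applies.

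For (c), note that $\mathcal V'\cap\ker D_0F$ is dense in $\ker D_0F$, which has finite codimension. Choose $w_1,\dots,w_d$ in this intersection so that the $Q(u_*,w_j)$ form a basis of the cokernel. If $u'\in\mathcal V'\cap\ker D_0F$ is close to $u_*$, the implicit function theorem gives a zero $u''$ of $Q$ in $u'+\operatorname{Span}\{w_j\}$, close to $u_*$. Let $\mathcal V''$ be spanned by $u''$, the $w_j$, and finitely many vectors of $\mathcal V'$ whose images span $D_0F(\mathcal V)$.
\end{proof}

The next proof uses controls concentrated on a short interval, as in \cite{LRR}.

\begin{proposition}\label{open}
If $\gamma$ is not exceptional, the Hessian of $E$ has a regular zero.
\end{proposition}

\begin{proof}
By Lemma \ref{positive}, every nonzero element of $\I(\gamma)$ has the form $(0,\omega)$. Since $\ker D_0E$ has finite codimension, it suffices by Lemma \ref{regular}(a) to show that $q_{0,\omega}$ has infinite negative index on $L^2$.

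Choose $V_1\in\So$ with $V_2:=[\omega,V_1]\neq0$. For $f\in C_c^\infty((0,1))$, put $z_f=\dot fV_1+fV_2$ and $u(t)=\frac12\dddot z_f(t/\epsilon)$. By \eqref{Z}, $z(t)=\epsilon^3z_f(t/\epsilon)+O(\epsilon^5)$ on $[0,\epsilon]$. As $[\omega,\cdot]$ is skew-symmetric on $\So$,
$$
q_{0,\omega}(u)=\frac{\epsilon^4}2\int_0^1\tr\bigl(\dddot z_f[\omega,z_f]\bigr)+O(\epsilon^6)
=-\epsilon^4|V_2|^2\int_0^1\ddot f^{\,2}+O(\epsilon^6).
$$
For small $\epsilon$, this is negative definite on any given finite-dimensional space of functions $f$.
\end{proof}

Exceptional arcs behave like rigid abnormal trajectories, in the sense of Agrachev and Sarychev \cite{ASa}.

\begin{proposition}\label{rigid}
Let $(c,\omega)\in\I(\gamma)$ correspond to $\Lambda_0$. Assume one of the following:
\begin{enumerate}[(a)]
\item $c>0$, and $T$ is small enough in terms of a positive lower bound for $c$ and upper bounds for $\|c\|_{C^2}$, $|\omega|$ and $\|K\|_{C^0}$;
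\item $K$ is constant, $K<(\pi/T)^2I$ and $(c,\omega)=(1,0)$.
\end{enumerate}
Then there are $N,\epsilon>0$ such that, for all $u$ near $0$ in $\cH$,
\begin{equation}\label{barrier}
\tr\bigl(\Lambda_0E(u)\bigr)\leq N|E(u)|^2-\epsilon\|u\|_\cH^2 .
\end{equation}
\end{proposition}

\begin{proof}
We claim that $q_{c,\omega}\leq-\epsilon'\|\cdot\|_\cH^2$ on $\ker D_0E$ for some $\epsilon'>0$. By density it is enough to consider $u\in L^2$ with $Z(T)=0$. Then $z,\dot z,\ddot z$ vanish at both ends.

In case (a), put $\eta=\zeta+v$. By \eqref{Z}, the triple $(z,\alpha,\eta)$ solves a linear system with source $(0,-v,0)$ and zero initial value. For $T\leq1$, Gronwall's lemma gives $|z|+|\alpha|+|\eta|\leq C\sqrt T\|v\|_{L^2}$. Since $\ddot z=2v-2\eta-zK-Kz$, an integration by parts in \eqref{hess} yields
$$
q_{c,\omega}(u)=-\int_0^T\tr\bigl(v\,(c\ddot z-\ddot cz+[\omega,\dot z])\bigr)
=-2\int_0^Tc|v|^2+O\bigl(T\|v\|_{L^2}^2\bigr).
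$$
As $v(T)=\eta(T)$, the claim follows.

In case (b), let $\rho$ be the skew-symmetric part of $\alpha$. Then \eqref{Z} gives
\begin{equation}\label{const}
\dot\rho=\tfrac12[z,K],\qquad u=\tfrac12\dddot z+K\dot z+\dot zK-[K,\rho].
\end{equation}
Hence $\|u\|_\cH\leq C\|\ddot z\|_{L^2}$, and
$$
-2q_{1,0}(u)=\int_0^T\Bigl(|\ddot z|^2-4\tr(K\dot z^2)+|[z,K]|^2\Bigr)dt .
$$
The function $\dot z$ has mean zero and equal end values. Wirtinger's inequality $\int|\ddot z|^2\geq(2\pi/T)^2\int|\dot z|^2$ now proves the claim.

The function $\tr(\Lambda_0E)-N|E|^2$ has a critical point at $0$, with second derivative $q_{c,\omega}-2N|D_0E|^2$. By the claim, and because $\ker D_0E$ has finite codimension, this form is at most $-4\epsilon\|\cdot\|^2_\cH$ for $N$ large and some $\epsilon>0$. Taylor's formula gives \eqref{barrier}.
\end{proof}

\section{Einstein deformations along a geodesic}

\subsection{The linearized equation}
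Fix $g\in\E(\Omega)$. After shrinking $M$, we may assume that $M=\Omega\cup(\partial\Omega\times[0,1))$ and that $g$ is Einstein on $M$. It is then analytic in harmonic coordinates \cite{DK}.

Let $\delta=-\operatorname{div}$ on symmetric $2$-tensors, and let $\delta^*$ be its adjoint, the symmetrized covariant derivative of $1$-forms. With the conventions of \cite{Be}, put
$$
Gh=h-\tfrac12(\tr h)g,\quad\beta=\delta G,\quad P=\tfrac12\nabla^*\nabla-\mathring R,\quad
\Box=\beta\delta^*=\tfrac12(\nabla^*\nabla-\lambda).
$$
The linearization of $g\mapsto\Ric(g)-\lambda g$ is $\cL=P-\delta^*\beta$. The operator $G$ is invertible and commutes with $P$. The operator $G\cL$ is formally self-adjoint, and
$$
\cL\delta^*=0,\qquad\beta\cL=0,\qquad\delta P=\Box\delta .
$$

The usual prolongation of Killing's equation expresses $\nabla^2\xi$ linearly in terms of $\xi$ and $\nabla\delta^*\xi$. So if $\delta^*\xi=\psi$, the pair $(\xi,\nabla\xi)$ solves along every curve a linear differential equation with source linear in $\nabla\psi$. We call it the \emph{transport equation}. The following lemma is a variant of Nomizu's extension theorem \cite{No}.

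\begin{lemma}\label{cont}
Let $U\subset M$ be open and connected. Let $\psi$ be a distribution on $U$ which satisfies $\cL\psi=0$ and vanishes on a nonempty open set. Then the germs of distributions $\xi$ with $\delta^*\xi=\psi$ form a covering space of $U$ with nonempty fibres.
\end{lemma}

\begin{proof}
On a small ball $U'\Subset U$ of an analytic chart, solve the elliptic system $\Box\xi_0=\beta\psi$. Then $\psi_0=\psi-\delta^*\xi_0$ satisfies $\beta\psi_0=0$ and $P\psi_0=0$, so it is analytic. A local solution of $\delta^*\xi_1=\psi_0$ satisfies $\Box\xi_1=0$, so it is analytic too. Integrating the transport equation along the rays from a point extends its germ analytically to $U'$. The extension still solves $\delta^*\xi_1=\psi_0$, by analyticity. Thus every germ of solution at a point of $U'$ extends uniquely to $U'$. Since $\xi=0$ is a solution on some open set and $U$ is connected, solutions exist near every point.
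\end{proof}

Let $D_a=\Omega\cup(\partial\Omega\times[0,a])$. The Dirichlet problem for $\Box$ on $D_a$ has a kernel for only finitely many $a\in(0,\frac12]$. Indeed, nonzero solutions for distinct values of $a$, extended by zero, are linearly independent by analyticity. They span a subspace of $H_0^1(D_{1/2})$ on which the quadratic form of $\Box$ vanishes, and such a subspace is finite-dimensional. We fix $D=D_a$ with trivial kernel.

Part (a) below is a version of Anderson's theorem \cite{And}. We include the proof because it also gives (b).

\begin{proposition}\label{family}
There is a vector space $\cT$ of smooth symmetric $2$-tensors on $\Int D$ with the following properties.
\begin{enumerate}[(a)]
\item For $h_1,\dots,h_p\in\cT$ there is a smooth family of metrics $g_s$ on a fixed neighborhood of $\Omega$, for $s$ near $0$ in $\R^p$, with $\Ric(g_s)=\lambda g_s$, $g_0=g$ and $\partial_{s_i}g_s|_{s=0}=h_i$.
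\item If a distribution $\tau$ with compact support in $\Int D$ annihilates $\cT$, there is a distribution $\psi$ supported in $D$ such that $G\cL\psi=\tau$ on $M$ and $PG\psi=\tau$ on $\Int D$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an integer $l>n/2+3$ and consider
$$
\mathcal A:H^l(D)\to H^{l-2}(D)\times H^{l-3/2}(\partial D),\qquad\mathcal Ah=(Ph,\ \beta h|_{\partial D}).
$$
Adding a Dirichlet condition on the tangential part of $k=Gh$ gives an elliptic boundary value problem. Indeed, for a model solution $k\,e^{i\varsigma\cdot x'-|\varsigma|x_n}$ with zero tangential part, the condition $\delta k=0$ kills first the mixed components and then $k_{nn}$. So $\mathcal A$ has closed range.

An element of the dual of the target is a pair $(\phi,Y)$. Here $\phi$ is a distribution on $M$ supported in $D$, and $Y$ is a distribution which depends only on the boundary values of test forms. We have $\mathcal A^*(\phi,Y)=P\phi+G\delta^*Y$.

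Suppose that $\tau=P\phi+G\delta^*Y$, with $\phi,Y$ supported in $D$, and that $\delta\tau=0$. Then $\Box(\delta\phi+Y)=0$ on $M$. The form $\delta\phi+Y$ is thus analytic, and it vanishes outside $D$. Hence
\begin{equation}\label{dual}
Y=-\delta\phi\qquad\mbox{and}\qquad\tau=G\cL\psi,\quad\mbox{where }\psi=G^{-1}\phi .
\end{equation}

We first show that $\mathcal A$ is onto. If $\mathcal A^*(\phi,Y)=0$, then \eqref{dual} gives $\cL\psi=0$ on $M$. The covering of Lemma \ref{cont} has the section $\xi=0$ over $M\setminus D$. This set is connected and its fundamental group maps onto $\pi_1(M)$, so the section extends to $M$. Thus $\psi=\delta^*\xi$ with $\xi$ supported in $D$, and $\Box\xi=\delta\phi=-Y$. Given a smooth $1$-form $f$, choose a smooth $\eta$ with $\Box\eta=f$ on $D$ and $\eta=0$ on $\partial D$. Then $\langle\xi,f\rangle=-\langle Y,\eta\rangle=0$. So $\xi=0$, and therefore $(\phi,Y)=0$.

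Now $\mathcal A$ is the differential at $0$ of the smooth map
$$
\Psi(h)=\bigl(\Ric(g+h)-\lambda(g+h)+\delta^*_{g+h}\beta h,\ \beta h|_{\partial D}\bigr).
$$
Near $0$, the set $\Psi^{-1}(0)$ is therefore a manifold with tangent space $\ker\mathcal A$. If $\Psi(h)=0$, the Bianchi identity gives $\beta_{g+h}\delta^*_{g+h}(\beta h)=0$. For small $h$, our choice of $D$ forces $\beta h=0$, so $g+h$ is Einstein. By interior elliptic regularity, smooth finite-dimensional families in $\Psi^{-1}(0)$ are jointly smooth on $\Int D$. Put
$$
\cT=\ker\mathcal A+\delta^*C_c^\infty(M;T^*M).
$$
Pulling these families back by flows of vector fields proves (a).

Let $\tau$ be as in (b). It annihilates the range of $\delta^*$, so $\delta\tau=0$. Using a parametrix, write $\tau=P\phi_1+\tau_1$, where $\phi_1,\tau_1$ have compact support in $\Int D$ and $\tau_1$ is smooth. Then $\tau_1$ annihilates $\ker\mathcal A$, so $\tau_1=\mathcal A^*(\phi_2,Y)$. Apply \eqref{dual} to $\phi=\phi_1+\phi_2$, and note that $Y$ vanishes on $\Int D$.
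\end{proof}

\subsection{Formal solutions}
Let $\Gamma\subset\Int D$ be the image of a compact geodesic arc, not necessarily embedded. A \emph{box} is a domain $U=(t_1,t_2)\times\{|x|<\rho\}\Subset\Int D$ of Fermi coordinates along a subarc, such that $U\cap\Gamma$ is the axis $\{x=0\}$. The index $0$ refers to $t$. A \emph{formal solution} is a symmetric tensor $h\in C_c^\infty(U)$ such that $\cL h$ vanishes to infinite order on the axis.

\begin{lemma}\label{formal}
Let $f(t,x)$ be a homogeneous harmonic polynomial of degree $d\geq1$ in $x$, with coefficients in $C_c^\infty((t_1,t_2))$. There is a formal solution
$$
h=f\cdot\Bigl(dt^2-\frac{|dx|^2}{m-2}\Bigr)+O(|x|^{d+1}).
$$
\end{lemma}

\begin{proof}
Denote by $G_0,\delta_0^*,\beta_0$ the Euclidean operators with the $t$-derivatives omitted. If the components of $k$ are homogeneous polynomials of degree $j$ in $x$, then
$$
\cL k=-\tfrac12\Delta_xk-\delta_0^*\beta_0k+O(|x|^{j-1}),\qquad\beta k=\beta_0k+O(|x|^j).
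$$
The prescribed leading term $h_d$ has $G_0h_d=\frac{m-1}{m-2}f\,dt^2$. So $\Delta_xh_d=0$ and $\beta_0h_d=0$, and hence $\cL h_d=O(|x|^{d-1})$.

Suppose that, for some $j\geq d-1$, we have found homogeneous terms with
$$
\cL(h_d+\dots+h_{j+1})=r+O(|x|^{j+1}),
$$
where $r$ is homogeneous of degree $j$. The identity $\beta\cL=0$ gives $\beta_0r=0$. To continue, we need $h_{j+2}$ with $\Delta_xh_{j+2}=2r$ and $\beta_0h_{j+2}=0$.

Take a homogeneous $k$ with $\Delta_xk=2r$. Then $\xi=\beta_0k$ is harmonic. It suffices to find a harmonic symmetric tensor $\sigma$ with $\sum_{i=1}^m\partial_i\sigma_{ia}=\xi_a$ for $0\leq a\leq m$, and to put $h_{j+2}=k+G_0^{-1}\sigma$.

The operator $\partial_1$ is onto on harmonic polynomials. Indeed, a harmonic primitive of $p(x_1,x')$ is $\int_0^{x_1}p+b(x')$, where $\Delta b=-\partial_1p(0,x')$. So we can solve, in homogeneous harmonic polynomials,
$$
\partial_1\sigma_{1a}=\xi_a\quad(a\neq1),\qquad\mbox{and then}\qquad
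\partial_1\sigma_{11}=\xi_1-\sum_{i=2}^m\partial_i\sigma_{1i}.
$$
We set $\sigma_{a1}=\sigma_{1a}$ and let the other entries be zero.

All these choices can be made by linear maps independent of $t$, so they do not enlarge the support in $t$. Borel's lemma sums the series.
\end{proof}

We shall use two cases. First let $u(t)\in\So$ and $f=-\langle u(t)x,x\rangle$, which is harmonic because $\tr u=0$. Then $g+sh$ has the same $1$-jet as $g$ along the axis. Since $K_{ij}=-\frac12\partial_i\partial_jg_{00}$ there,
\begin{equation}\label{case2}
\mbox{the curvature matrix of $g+sh$ along the axis is $K+su$.}
\end{equation}
Next let $a(t)\in\R^m$ and $f=2\langle a(t),x\rangle$. On the axis, the derivative in $s$ of the Christoffel symbol $\Gamma^i_{00}$ of $g+sh$ is $-a_i$. The normal displacement $J$ of the geodesic thus satisfies, to first order in $s$,
\begin{equation}\label{case1}
\ddot J+KJ=a .
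\end{equation}

The next result replaces the use of bump functions.

\begin{proposition}\label{runge}
A distribution $\tau$ supported in $\Gamma$ which annihilates $\cT$ annihilates every formal solution. Consequently, if $F$ is a distribution supported in $\Gamma$ with values in a finite-dimensional space, then $F(\cT)$ contains $F(h)$ for every formal solution $h$.
\end{proposition}

\begin{proof}
Let $\psi$ be given by Proposition \ref{family}(b), and let $h$ be a formal solution in a box $U$. The set $M\setminus\Gamma$ is connected, $\cL\psi=0$ on it, and $\psi=0$ outside $D$. Since $m\geq3$, the set $U\setminus\Gamma$ is simply connected. By Lemma \ref{cont}, $\psi=\delta^*\xi$ on $U\setminus\Gamma$.

On $\Int D$ we have $PG\psi=\tau$, and $\tau$ has finite order. The kernel of a parametrix of $P$, and each of its derivatives, blows up at most polynomially at the diagonal. So $\psi$ is smooth on $U\setminus\Gamma$, and $|\nabla\psi|\leq C|x|^{-N}$ on each relatively compact subset of $U$. Then $\xi$ is smooth on $U\setminus\Gamma$. Integrating the transport equation towards the axis gives $|\xi|\leq C'|x|^{-N}$ on the support of $h$.

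The tensor $k=G\cL h$ satisfies $\delta k=0$ and vanishes to infinite order on the axis. Let $\chi_\epsilon=\chi(|x|/\epsilon)$, where $\chi$ is smooth, $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Then $\chi_\epsilon k\to k$ in $C_c^\infty(U)$, and
$$
\langle\tau,h\rangle=\langle\psi,k\rangle=\lim_{\epsilon\to0}\langle\xi,\delta(\chi_\epsilon k)\rangle
=-\lim_{\epsilon\to0}\int_Uk(\nabla\chi_\epsilon,\xi^\sharp)=0 .
$$
The second assertion follows by composing $F$ with the linear forms that vanish on $F(\cT)$.
\end{proof}

\section{Proof of Theorem \ref{main}}

Let $e$ be the orthonormal frame at $\gamma(0)$ formed by $\dot\gamma(0)$ and the normal frame. For any metric $g'$ close to $g$ near $\Omega$, apply the Gram--Schmidt process to $e$. Follow the $g'$-geodesic of the first vector, and transport the other vectors along it. This defines a curvature matrix $K_{g',e}(t)$, with trace-free part $W_{g',e}(t)$. Put
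$$
w_e(h)=\frac d{ds}\Big|_{s=0}W_{g+sh,e}.
$$
It depends linearly and continuously on the $2$-jet of $h$ along $\gamma$.

We claim that $w_e(\cT)$ is dense in $L^2([0,T];\So)$, and hence in $\cH$. If $y$ is orthogonal to it, then $h\mapsto\int_0^T\tr(y\,w_e(h))\,dt$ is a distribution supported on $\gamma$ which annihilates $\cT$. Since $\gamma$ is embedded, every compact subinterval of $(0,T)$ lies in the axis of a box. Proposition \ref{runge} and \eqref{case2} give $\int\tr(yu)=0$ for all $u\in C_c^\infty((0,T);\So)$. So $y=0$.

\begin{proposition}\label{transfer}
If $D_0E$ is onto, Franks' lemma holds at order $1$ along $\gamma$. If the Hessian of $E$ on $\cH$ has a regular zero, it holds at order $2$.
\end{proposition}

\begin{proof}
Take $h_1,\dots,h_p\in\cT$ and the family $g_s$ of Proposition \ref{family}(a). Let $\varphi_s$ be the Fermi chart of $g_s$ along the geodesic and frame just described, on an interval slightly larger than $[0,T]$. By a cutoff, we obtain a smooth family of compactly supported diffeomorphisms $\Phi_s$ with $\Phi_0=\mathrm{id}$ and $\Phi_s=\varphi_s\circ\varphi_0^{-1}$ near $\gamma$.

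The metric $\tilde g_s=\Phi_s^*g_s$ belongs to $\E(\Omega)$, has the same $1$-jet as $g$ along $\gamma$, and satisfies $\|\tilde g_s-g\|_{C^k}\leq C_k|s|$. Its curvature matrix along $\gamma$ is $K_{g_s,e}=K+u_s$. Here $u_s$ is trace-free because $g_s$ is Einstein, and $\partial_{s_i}u_s|_{s=0}=w_e(h_i)$. Thus
$$
S(\tilde g_s)=S(g)\exp F(s),\qquad F(s):=E(u_s).
$$

If $D_0E$ is onto, the claim lets us choose the $h_i$ so that $D_0F$ is onto. This gives \eqref{franks} with $\nu=1$.

In the second case, apply Lemma \ref{regular}(c) to $w_e(\cT)$, and choose the $h_i$ so that the $w_e(h_i)$ form a basis of $\mathcal V''$. The second derivatives of $u_s$ contribute to $D_0^2F$ only terms in the image of $D_0E$, which equals that of $D_0F$. So $F$ and $E|_{\mathcal V''}$ have the same Hessian. Lemma \ref{regular}(b) gives \eqref{franks} with $\nu=2$.
\end{proof}

With Propositions \ref{coker} and \ref{open}, this proves (ii) and the first assertion of (i).

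For the remaining assertions, let $g'\in\E^2_r(g,\gamma)$ with $r$ small. Its curvature matrix is $K+u$, with $\tr u=0$ and $\|u\|_{C^0}\leq Cr$, and $S(g')=S(g)\exp E(u)$. If $\Lambda_0\neq0$ annihilates the image of $D_0E$, then $\tr(\Lambda_0E(u))=O(r^2)$. This excludes every $\nu<2$ and completes (i).

In the situation of (iii), Proposition \ref{rigid} applies to $\sigma$. By \eqref{barrier}, $E(u)=0$ implies $u=0$. The same inequality shows that $E(u)\neq s\Lambda_0^*$ for $0<s<1/N$. Since $\Lambda_0^*\in\mathfrak{sp}(m)$, Franks' lemma fails along $\sigma$. \qed

\section{Proof of Theorem \ref{generic}}

\subsection{The set $\mathcal G$}
Let $\Sigma_N\subset\So^{N+1}$ be the set of polynomials $W=\sum_{j=0}^NW_jt^j$ such that
\begin{equation}\label{jets}
c\dot W+2\dot cW-[W,\omega]=O(t^N)
\end{equation}
for some $(c,\omega)\neq0$ with $\dddot c+4\kappa\dot c=0$. These pairs lie in a vector space of dimension $3+m(m-1)/2$, and may be normalized. So $\Sigma_N$ is closed and semialgebraic.

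Fix a nonzero pair and write $c=c_0+c_1t+c_2t^2+\cdots$. For $1\leq j\leq N-1$, the coefficient of $t^j$ in \eqref{jets} equals, up to terms involving only $W_i$ of lower index,
$$
\begin{cases}
(j+1)c_0W_{j+1}&\mbox{if }c_0\neq0,\\
(j+2)c_1W_j-[W_j,\omega]&\mbox{if }c_0=0\mbox{ and }(c_1,\omega)\neq0,\\
(j+3)c_2W_{j-1}&\mbox{otherwise.}
\end{cases}
$$
In each case this is a nonzero linear expression. So \eqref{jets} imposes at least $N-1$ independent linear conditions, and
$$
\operatorname{codim}\Sigma_N\geq N-4-m(m-1)/2.
$$
Fix $N$ so that this exceeds $n(n+1)/2$, the dimension of the orthonormal frame bundle.

Let $\mathcal G$ be the set of $g\in\E(\Omega)$ such that, for every orthonormal frame $e$ over $\Omega$, the Taylor polynomial $j^N_0W_{g,e}$ lies outside $\Sigma_N$. This set is open by compactness. If $g\in\mathcal G$, then $\I(\gamma)=\{0\}$ for every geodesic arc in $\Omega$.

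To prove density, let $g\in\E(\Omega)$ and let $e$ be a frame over $\Omega$. The map $h\mapsto j_0^Nw_e(h)$ is a distribution supported at the base point of $e$. Take for $\Gamma$ a short geodesic arc centered at this point and tangent to the first vector of $e$. By \eqref{case2} and Proposition \ref{runge}, the map sends $\cT$ onto $\So^{N+1}$.

By compactness, finitely many $h_1,\dots,h_p\in\cT$ suffice for all frames over $\Omega$. For the corresponding family, $(s,e)\mapsto j_0^NW_{g_s,e}$ is a submersion for $s$ small and $e$ near these frames. The preimage of $\Sigma_N$ is then a finite union of submanifolds of dimension less than $p$. Hence $g_s\in\mathcal G$ for almost every small $s$.

Finally, let $g\in\mathcal G$, and let $T$ be so small that all geodesic arcs of length $T$ in $\Omega$ are embedded. Their initial frames form a compact set. In the proof of Proposition \ref{transfer}, a family $g_s$ which makes $D_0F$ onto for one frame does so for nearby frames, and $F$ and $\Phi_s$ depend smoothly on the frame. A finite cover gives uniform constants. This proves (i).

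\subsection{Closed geodesics}
We use the induction on length of \cite{Ano}. Let $\mathcal N_L$ be the set of smooth metrics on $\Omega$ whose closed geodesics in $\Omega$ of length at most $L$, iterates included, are nondegenerate. The lengths of closed geodesics have a positive lower bound, locally uniformly in the metric. By compactness, $\mathcal N_L$ is open. Every metric belongs to $\mathcal N_L$ for some $L>0$. We claim that every $g\in\mathcal G\cap\mathcal N_L$ is a limit of metrics in $\mathcal G\cap\mathcal N_{2L}$.

\emph{Step 1: iterates.} The metric $g$ has finitely many prime closed geodesics $\gamma_i$ in $\Omega$ of length at most $L$. Each has a unique continuation for nearby metrics $g'$. Let $\Pi_i(g')\in\Sp(m)$ be the linearized return map of the continuation, in a frame obtained by the Gram--Schmidt process. The differential of $\Pi_i$ at $g$ is a distribution supported on $\gamma_i$.

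A prime closed geodesic has finitely many self-intersections. So there is a box, away from the base point, whose axis is traversed once by $\gamma_i$. The formal solutions \eqref{case2} in this box change neither $\gamma_i$ nor its holonomy. On them, the differential of $\Pi_i$ is, up to an isomorphism, the map $D_0E$ of the axis. That map is onto because $g\in\mathcal G$.

By Propositions \ref{runge} and \ref{family}, there is an Einstein family $g_s$ along which each $\Pi_i$ is a submersion. For almost every small $s$, no eigenvalue of any $\Pi_i(g_s)$ is a root of unity. By compactness and uniqueness of continuations, every closed geodesic of $g_s$ in $\Omega$ of length at most $L$ covers one of the continuations. Replacing $g$ by $g_s$, we may assume that all non-prime closed geodesics in $\Omega$ of length at most $2L$ are nondegenerate.

\emph{Step 2: prime geodesics.} Let $\gamma$ be a closed geodesic in $\Omega$ of length at most $2L$. Let $\mathbb P_{g'}$ be the return map along $\gamma$ for a nearby metric $g'$, written in coordinates $y\in\R^{2m}$ on a transverse section, with $\gamma$ at $y=0$. We show that the differential of
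$$
(g',y)\longmapsto\mathbb P_{g'}(y)-y
$$
at $(g,0)$ maps $\cT\times\R^{2m}$ onto $\R^{2m}$. This is clear if $\gamma$ is nondegenerate. Otherwise $\gamma$ is prime and has a box as in Step 1. System \eqref{case1} is controllable on every interval, so the formal solutions give all of $\R^{2m}$. By Proposition \ref{runge}, so does $\cT$.

The closed geodesics under consideration form a compact set. We can therefore choose one Einstein family $g_s$ and finitely many sections with the following property. For small $s$, every closed geodesic of $g_s$ in $\Omega$ of length at most $2L$ is a zero of one of the maps $(s,y)\mapsto\mathbb P_{g_s}(y)-y$, and these maps are submersions. By Sard's theorem, $g_s\in\mathcal N_{2L}$ for almost every small $s$. Since $\mathcal G$ is open, the claim follows.

Thus $\mathcal N_L\cap\E(\Omega)$ is dense in $\E(\Omega)$ for every $L$. Given $g\in\E(\Omega)$, apply this to a collar enlargement $\Omega'$ of $\Omega$ near which $g$ is Einstein. The closure of $\E(\Omega')$ among the smooth metrics on $\Omega'$ is a Baire space. In it, the sets $\mathcal N_L$ relative to $\Omega'$, for $L=1,2,\dots$, are open and dense. So their intersection contains metrics arbitrarily close to $g$. These are Einstein on $\Omega'$, and hence restrict to elements of $\E(\Omega)$. This proves (ii). \qed

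\section{Proof of Proposition \ref{sphere}}

Here $K=I$, so the case $T<\pi$ is contained in Theorem \ref{main}(iii).

Let $T=\pi$, and let $u$ be trace-free and small in $C^0$. Denote by $Y(t)$ the upper right block of $X_u(t)$, which is $C^1$-close to $(\sin t)I$. As in Myers' theorem, the index forms of the fields $(\sin t)e_i$ for the curvature matrix $I+u$ add up to zero. So there are $t_*\in(0,\pi]$ and a unit vector $b$ with $Y(t_*)b=0$. The time $t_*$ must be close to $\pi$, where $\langle Y(t)b,b\rangle$ is decreasing. Hence $\langle Y(\pi)b,b\rangle\leq0$. The symplectic matrices $\left(\begin{smallmatrix}-I&\epsilon I\\0&-I\end{smallmatrix}\right)$ with $\epsilon>0$ are therefore not attained. They tend to $S(g)=-I$, so Franks' lemma fails.

Let $T>\pi$. By Proposition \ref{transfer}, it suffices to find a regular zero of the Hessian of $E$ in $\cH$. Put $\mathcal D=\frac12\partial_t^3+2\partial_t$. The space $\I(\gamma)$ consists of all pairs $(c,\omega)$ with $\mathcal Dc=0$.

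For $z\in C_c^\infty((0,T);\So)$, system \eqref{Z} is solved by $\alpha=-\frac12\dot z$, $\zeta=-\frac12\ddot z-z$ and $u=\mathcal Dz$. So $z\mapsto\mathcal Dz$ extends to a continuous map from $H_0^2((0,T);\So)$ to $\ker D_0E\subset\cH$. The polar form of \eqref{hess} is
\begin{equation}\label{polar}
q_{c,\omega}(\mathcal Dz,\mathcal Dz')=\langle R_{c,\omega}z,\ \mathcal Dz'\rangle_{H_0^1,H^{-1}} .
\end{equation}
To see this, we check that the right side is symmetric on test functions. For the $\omega$-term, $[\omega,\cdot]$ and $\mathcal D$ are commuting skew-symmetric operators. For the $c$-term, it suffices to consider scalar functions $f,k$. The expression
$$
(c\dot f-\dot cf)\,\mathcal Dk+(f\dot k-\dot fk)\,\mathcal Dc+(k\dot c-\dot kc)\,\mathcal Df
$$
is half the derivative of the Wronskian of $c,f,k$. It thus integrates to zero, and its middle term vanishes.

Choose $0<t_1<t_2<\min(\pi,T-\pi)$. Let $f_i(t)=\sin^2(t-t_i)$ on $[t_i,t_i+\pi]$, and $f_i=0$ elsewhere. Then $f_i\in H_0^2$, and $\mathcal Df_i$ is the difference of the Dirac masses at $t_i$ and $t_i+\pi$. Since $m\geq3$, there are nonzero diagonal matrices $V_1,V_2\in\So$ with $\tr(V_1V_2)=0$ such that $V_1$ has simple spectrum. Put $z_*=f_1V_1+f_2V_2$. Then
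$$
R_{c,\omega}z_*=\sum_{i=1}^2(c\dot f_i-\dot cf_i)V_i+\sum_{i=1}^2f_i[\omega,V_i].
$$
The first sum is diagonal and the second has zero diagonal. As $f_i$ and $\dot f_i$ vanish at $t_i$ and $t_i+\pi$, formula \eqref{polar} gives $q_{c,\omega}(\mathcal Dz_*)=0$ for every $(c,\omega)\in\I(\gamma)$. So $\mathcal Dz_*$ is a zero of the Hessian.

Suppose now that $q_{c,\omega}(\mathcal Dz_*,\cdot)$ vanishes on $\ker D_0E$. By \eqref{polar}, $\mathcal DR_{c,\omega}z_*=0$ on $(0,T)$. Since $R_{c,\omega}z_*$ has compact support, it is zero. Its off-diagonal part gives $[\omega,V_1]=0$, so $\omega=0$. Its diagonal part shows that the analytic function $c$ is a multiple of both $\sin^2(t-t_1)$ and $\sin^2(t-t_2)$, so $c=0$. Hence $\mathcal Dz_*$ is a regular zero. \qed

\end{document}
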